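# A Short Proof of the Regret Bounds for Optimizing Conditional Value-at-Risk of Black-Box Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the guarantees that Nguyen, Dai, Low, and Jaillet stated for CV-UCB and CV-TS, their *Bayesian optimization* (BO) algorithms for *conditional value-at-risk* (CVaR). The hard part of their analysis is the Bayesian regret of CV-TS, for which a chain of lemmas transfers tail estimates between CVaR, *value-at-risk* (VaR), and function values. We replace this chain with one observation: CVaR of a confidence bound is concave in the confidence parameter, so the slope of one chord bounds the slope of every chord to its right. The algorithms and assumptions are unchanged, and the additive constant improves slightly. The argument also avoids an invalid step in the original proof, where an estimate for a fixed input is applied to the random maximizer.

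## 1 Introduction

Many design problems involve a black-box function $f(\mathbf x,\mathbf W)$ of a decision $\mathbf x$ and a random environment $\mathbf W$. When bad outcomes are costly, a natural objective is CVaR, the average of the worst $\alpha$-fraction of outcomes [2]. The work of [7] introduces CV-UCB and CV-TS for this objective and states a regret bound for each.

The bound for CV-UCB follows quickly from the classical argument of [9]. The bound for CV-TS (Theorem 2 in [7]) takes four lemmas and four appendices. The regret is split into a confidence width and two tail expectations of CVaR. Each tail expectation is reduced to tail expectations of VaR, then to tail probabilities of VaR, and then, through two arguments by contradiction, to Gaussian tails. We make two contributions.

First, we prove the bound without this decomposition and without any tail estimate for CVaR or VaR (Sec. 4.2). The proof consists of a chord inequality, two one-line Gaussian estimates, and the Cauchy–Schwarz inequality.

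Second, our proof justifies the stated additive term, which is proportional to $1/|\mathbb X|$ for a decision set $\mathbb X$. The original derivation of this factor has a gap, and the direct repair by a union bound loses the factor (Remark 1).

**Related works.** The closest technique is that of Takeno et al. [10], who refine the analysis of Thompson sampling in [8] for classical BO. They express the regret through the posterior sample, bound that sample using a random confidence parameter, and apply the Cauchy–Schwarz inequality with the second moment of the parameter. We borrow all three steps. Our parameter is the *posterior width* of [12], truncated from below. In classical BO, the confidence bound is linear in the parameter, and its slope is the posterior standard deviation at the query. This fails for CVaR. What we add is the chord inequality that replaces linearity, together with an asymmetric choice of endpoints that preserves the constants of [7].

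The work of [5] uses monotonicity and translation invariance of CVaR, as we do, to analyze a UCB algorithm with unknown hyperparameters. The work of [4] bounds the expected regret of a randomized UCB algorithm for general robustness measures. The work of [11] studies Thompson sampling when the environment is observed after the decision instead of being selected. These results concern other algorithms, and we know of no proof of the CV-TS bound besides the one given in [7].

## 2 Background

### 2.1 Conditional Value-at-Risk

Let $\mathbb X$ and $\mathbb W$ be finite, let $\mathbf W$ have a known distribution $p$ on $\mathbb W$, and fix $\alpha\in(0,1)$. For any $h:\mathbb X\times\mathbb W\to\mathbb R$, VaR and CVaR are

$$
v_h(\mathbf x;\alpha')\triangleq\inf\{\omega:P(h(\mathbf x,\mathbf W)\le\omega)\ge\alpha'\},\qquad
c_h(\mathbf x)\triangleq\frac1\alpha\int_0^\alpha v_h(\mathbf x;\alpha')\,\mathrm d\alpha'. \tag{1}
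$$

This is the definition used throughout the analysis in [7]. (The conditional expectation below VaR can differ from it for discrete distributions [1].)

The integral in (1) assigns weight $p(\mathbf w)/\alpha$ to the values $h(\mathbf x,\mathbf w)$ in increasing order, stopping when the total weight reaches $1$. No other weighting within these caps gives a smaller average. This is the well-known dual formula (see, e.g., [3]):

$$
c_h(\mathbf x)=\min\Big\{\sum_{\mathbf w}q(\mathbf w)h(\mathbf x,\mathbf w):\ 0\le q\le p/\alpha,\ \sum_{\mathbf w}q(\mathbf w)=1\Big\}. \tag{2}
$$

As a minimum of averages, $c_h(\mathbf x)$ is **nondecreasing** and **concave** in $h(\mathbf x,\cdot)$, and $c_{h+r}(\mathbf x)=c_h(\mathbf x)+r$ for every constant $r$.

### 2.2 Bayesian Optimization of CVaR and Gaussian Processes

Let $f$ be a zero-mean *Gaussian process* (GP) on $\mathbb X\times\mathbb W$ with prior variance at most $1$. Iteration $t$ queries $(\mathbf x_t,\mathbf w_t)$ and observes $f(\mathbf x_t,\mathbf w_t)$ with independent $\mathcal N(0,\sigma_n^2)$ noise. Initial observations at fixed inputs are allowed. With $\mathbf x_*\in\arg\max_{\mathbf x}c_f(\mathbf x)$, the cumulative regret and its Bayesian counterpart are

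$$
R_T\triangleq\sum_{t=1}^T\big(c_f(\mathbf x_*)-c_f(\mathbf x_t)\big),\qquad R_T^{\text{Bayes}}\triangleq\mathbb E[R_T].
$$

We write $P_t$ and $\mathbb E_t$ for conditioning on the history before iteration $t$. Under $P_t$, the function $f$ is Gaussian with pointwise mean $\mu_{t-1}$ and standard deviation $\sigma_{t-1}\le1$.

We need two standard facts. The first concerns $s_t\triangleq\sigma_{t-1}(\mathbf x_t,\mathbf w_t)$. Let the *maximum information gain* $\gamma_T$ be the maximum of $\frac12\log\det(\mathbf I+\sigma_n^{-2}\mathbf K)$ over the prior covariance matrices $\mathbf K$ of $T$ inputs, with repetitions allowed. Then every sequence of queries satisfies

$$
\sum_{t=1}^Ts_t^2\le\frac{C_1\gamma_T}{4},\qquad C_1\triangleq\frac{8}{\log(1+\sigma_n^{-2})}. \tag{3}
$$

This is due to [9] and is reproved in Appendix A. The second fact is that a standard Gaussian $Z$ satisfies, for $z\ge0$,

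$$
P(Z>z)\le\tfrac12e^{-z^2/2},\qquad \mathbb E[(Z-z)_+]\le\tfrac1{\sqrt{2\pi}}e^{-z^2/2}, \tag{4}
$$

where $y_+\triangleq\max(y,0)$. Indeed, its density obeys $\phi(z+y)\le e^{-z^2/2}\phi(y)$ for $y\ge0$, and we integrate this against $1$ and against $y$.

## 3 The CV-UCB and CV-TS Algorithms

We recall the algorithms of [7]. Fix $\delta\in(0,1)$ and a nondecreasing positive sequence $\pi_t$ with $\sum_{t\ge1}\pi_t^{-1}=1$. (Monotonicity of this sequence and the bound on the prior variance are used for both theorems of [7], in its Appendix B.) Define

$$
\beta_t\triangleq2\log\frac{|\mathbb X||\mathbb W|\pi_t}{\delta},\qquad
l_{t-1}\triangleq\mu_{t-1}-\beta_t^{1/2}\sigma_{t-1},\qquad
u_{t-1}\triangleq\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}.
$$

### 3.1 Selection of $\mathbf x_t$

CV-UCB takes $\mathbf x_t\in\arg\max_{\mathbf x}c_{u_{t-1}}(\mathbf x)$. CV-TS takes $\mathbf x_t\in\arg\max_{\mathbf x}c_{f_t}(\mathbf x)$ for a fresh posterior sample $f_t$, so $f_t$ and $f$ are independent and identically distributed under $P_t$.

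### 3.2 Selection of $\mathbf w_t$

Both algorithms find a level $\alpha_t\in(0,\alpha]$ that maximizes $v_{u_{t-1}}(\mathbf x_t;\cdot)-v_{l_{t-1}}(\mathbf x_t;\cdot)$. They then query a *lacing value* [6], which is any $\mathbf w_t$ such that

$$
l_{t-1}(\mathbf x_t,\mathbf w_t)\le v_{l_{t-1}}(\mathbf x_t;\alpha_t)
\quad\text{and}\quad
v_{u_{t-1}}(\mathbf x_t;\alpha_t)\le u_{t-1}(\mathbf x_t,\mathbf w_t). \tag{5}
$$

Such $\alpha_t$ and $\mathbf w_t$ exist (Appendix A). All ties may be broken arbitrarily using the history and the algorithm's own randomness.

## 4 Theoretical Analysis

Fix an iteration $t$ and drop the subscript $t-1$ from $\mu,\sigma,l,u$. Both analyses use the function

$$
g(z)\triangleq c_{\mu+z\sigma}(\mathbf x_t),\qquad z\in\mathbb R,
$$

which is concave by (2). Let $b\triangleq\beta_t^{1/2}>0$.

**Lemma 1** (Chord inequality). If $0\le a\le b\le A$, then $g(A)-g(-a)\le(A+a)s_t$.

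*Proof.* As in [7], the definition (1), the choice of $\alpha_t$, and (5) give

$$
g(b)-g(-b)\le v_u(\mathbf x_t;\alpha_t)-v_l(\mathbf x_t;\alpha_t)\le u(\mathbf x_t,\mathbf w_t)-l(\mathbf x_t,\mathbf w_t)=2bs_t .
$$

Thus the chord of $g$ over $[-b,b]$ has slope at most $s_t$. Moving an endpoint to the right cannot increase the slope of a chord of a concave function. Hence the chord over $[-a,A]$ also has slope at most $s_t$. $\square$

### 4.1 CV-UCB

Here the argument is that of [7, 9], which we include for completeness. By (4), the inequalities $l\le f\le u$ fail somewhere at iteration $t$ with probability at most $|\mathbb X||\mathbb W|e^{-\beta_t/2}=\delta/\pi_t$. So with probability at least $1-\delta$ they hold at every iteration. In that event,

$$
c_f(\mathbf x_*)-c_f(\mathbf x_t)\le c_u(\mathbf x_*)-c_l(\mathbf x_t)\le g(b)-g(-b)\le2\beta_t^{1/2}s_t .
$$

Summing over $t$ and applying the Cauchy–Schwarz inequality and (3) proves Theorem 1 of [7].

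**Theorem 1.** With probability at least $1-\delta$, CV-UCB satisfies $R_T\le\sqrt{C_1T\beta_T\gamma_T}$ for all $T\ge1$.

### 4.2 CV-TS

The regret is zero if $|\mathbb X|=1$, so assume $|\mathbb X|\ge2$. Then $\beta_t\ge2\log2>1$. The idea is to raise the upper confidence bound until it covers the sample $f_t$, and to pay for this by raising the lower confidence bound slightly. Define

$$
A_t\triangleq\min\{z\ge b:\ f_t\le\mu+z\sigma\text{ on }\mathbb X\times\mathbb W\},\qquad a_t\triangleq\sqrt{\beta_t-1},
$$

$$
\Delta_t\triangleq\sum_{\mathbf w\in\mathbb W}\big(\mu(\mathbf x_t,\mathbf w)-a_t\sigma(\mathbf x_t,\mathbf w)-f(\mathbf x_t,\mathbf w)\big)_+ .
$$

The proof has three steps.

**First, we bound the regret by a chord.** By construction, $f_t\le\mu+A_t\sigma$ and $f\ge\mu-a_t\sigma-\Delta_t$ on $\{\mathbf x_t\}\times\mathbb W$. Hence $c_{f_t}(\mathbf x_t)\le g(A_t)$ and $c_f(\mathbf x_t)\ge g(-a_t)-\Delta_t$. Moreover, $c_f(\mathbf x_*)=\max_{\mathbf x}c_f(\mathbf x)$ and $c_{f_t}(\mathbf x_t)=\max_{\mathbf x}c_{f_t}(\mathbf x)$ have the same law under $P_t$. Lemma 1 therefore gives

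$$
\mathbb E_t[c_f(\mathbf x_*)-c_f(\mathbf x_t)]
=\mathbb E_t[c_{f_t}(\mathbf x_t)-c_f(\mathbf x_t)]
\le\mathbb E_t[(A_t+a_t)s_t+\Delta_t]. \tag{6}
$$

**Second, we estimate $A_t$ and $\Delta_t$.** For $z\ge b$, a union bound and (4) give $P_t(A_t>z)\le\frac12|\mathbb X||\mathbb W|e^{-z^2/2}$. Thus

$$
\mathbb E_t[A_t^2]=\beta_t+\int_b^\infty2z\,P_t(A_t>z)\,\mathrm dz\le\beta_t+|\mathbb X||\mathbb W|e^{-\beta_t/2}\le\beta_t+1. \tag{7}
$$

Since $\mathbf x_t$ is independent of $f$ under $P_t$ and $\sigma\le1$, (4) also gives

$$
\mathbb E_t[\Delta_t]\le\frac{|\mathbb W|}{\sqrt{2\pi}}e^{-a_t^2/2}=\sqrt{\frac e{2\pi}}\,\frac{\delta}{|\mathbb X|\pi_t}. \tag{8}
$$

**Third, we sum over the iterations.** By (7) and the choice of $a_t$, we have $\mathbb E[(A_t+a_t)^2]\le2\mathbb E[A_t^2]+2a_t^2\le4\beta_t$. The Cauchy–Schwarz inequality and (3) yield

$$
\mathbb E\Big[\sum_{t=1}^T(A_t+a_t)s_t\Big]
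\le\Big(4\sum_{t=1}^T\beta_t\Big)^{1/2}\Big(\mathbb E\sum_{t=1}^Ts_t^2\Big)^{1/2}
\le\sqrt{C_1T\beta_T\gamma_T}. \tag{9}
$$

Combining (6), (8), (9), and $\sum_t\pi_t^{-1}=1$ completes the proof of the following theorem.

**Theorem 2.** For all $T\ge1$, CV-TS with any choice of lacing values satisfies

$$
R_T^{\text{Bayes}}\le\sqrt{\frac e{2\pi}}\,\frac{\delta}{|\mathbb X|}+\sqrt{C_1T\beta_T\gamma_T}.
$$

Since $e<4$, the additive term is smaller than $\frac{\delta\sqrt2}{|\mathbb X|\sqrt\pi}$, so Theorem 2 of [7] follows with its stated constants.

**Remark 1** (The factor $1/|\mathbb X|$). Equation (32) of [7] shows that for each *fixed* $\mathbf x$,

$$
\mathbb E_t\big[(c_f(\mathbf x)-c_u(\mathbf x))_+\big]\le\frac{\delta}{|\mathbb X|\pi_t\sqrt{2\pi}}. \tag{10}
$$

Equation (33) there applies this estimate at $\mathbf x_*$. However, $\mathbf x_*$ depends on $f$, and (10) can fail at $\mathbf x_*$ (Appendix B). Summing (10) over $\mathbb X$ repairs the step, but gives the larger additive term $\delta(1+1/|\mathbb X|)/\sqrt{2\pi}$. In our proof, the excess of the sample over $u$ is charged to $s_t$ through Lemma 1. The only additive error is $\Delta_t$, which is evaluated at an input independent of $f$ under $P_t$.

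**Remark 2** (Scope). The proofs use only the three properties listed after (2) and the inequality $g(b)-g(-b)\le2bs_t$. They therefore apply to every risk measure with those properties and every rule for $\mathbf w_t$ that ensures this inequality. We make no claim about the batch and VaR variants discussed in the remarks of [7]. In particular, VaR is not concave.

## 5 Conclusion

A lacing value bounds the slope of one chord of the concave function $z\mapsto c_{\mu+z\sigma}(\mathbf x_t)$. This chord gives the regret bound of CV-UCB. Shifting it to the right until it covers the posterior sample gives the Bayesian regret bound of CV-TS, with no analysis of the distribution of CVaR.

## A Proofs of the Standard Facts

**The variance sum (3), following [9].** Let $\mathbf K$ be the prior covariance matrix of the $T$ queries. Let $\bar s_t^2$ be the posterior variance at the $t$-th query given only the preceding $t-1$ queries, without the initial observations. Then $s_t^2\le\bar s_t^2\le1$. Successive Schur complements and concavity of the logarithm give

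$$
2\gamma_T\ge\log\det(\mathbf I+\sigma_n^{-2}\mathbf K)=\sum_{t=1}^T\log(1+\sigma_n^{-2}\bar s_t^2)\ge\log(1+\sigma_n^{-2})\sum_{t=1}^Ts_t^2 .
$$

**Existence of $\alpha_t$ and $\mathbf w_t$, the latter due to [6].** Since $\mathbb W$ is finite, the difference of the two VaRs takes finitely many values, so $\alpha_t$ exists. By (1), with probabilities taken over $\mathbf W$ only,

$$
P\big(u(\mathbf x_t,\mathbf W)<v_u(\mathbf x_t;\alpha_t)\big)<\alpha_t\le P\big(l(\mathbf x_t,\mathbf W)\le v_l(\mathbf x_t;\alpha_t)\big).
$$

Some $\mathbf w$ therefore belongs to the event on the right but not to the event on the left, and it satisfies (5).

## B Failure of (10) at the Maximizer

This example supports Remark 1 and is not used in the proofs of the theorems. Take $t=1$, no initial observations, $|\mathbb W|=1$, and $|\mathbb X|=N$. Let the values of $f$ be independent standard Gaussians $Z_1,\dots,Z_N$. Fix $\eta\triangleq\delta/\pi_1$, so that $b^2=2\log(N/\eta)$.

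Restricting to the $N$ disjoint events on which exactly one $Z_i$ exceeds $b$ gives

$$
\mathbb E\big[(c_f(\mathbf x_*)-c_u(\mathbf x_*))_+\big]
=\mathbb E\big[(\max_iZ_i-b)_+\big]
\ge N\,P(Z\le b)^{N-1}\,\mathbb E[(Z-b)_+].
$$

By (4), $P(Z\le b)^{N-1}\ge1-\eta/2\ge1/2$. As $N\to\infty$,

$$
N\,\mathbb E[(Z-b)_+]=N\phi(b)\int_0^\infty ye^{-by-y^2/2}\,\mathrm dy\sim\frac{\eta}{b^2\sqrt{2\pi}} .
$$

The left side of (10) at $\mathbf x_*$ is thus at least of order $1/\log N$, whereas the right side is of order $1/N$.
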